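# A Counting Proof of Validity for Hierarchical Conformal Novelty Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**

When measurements come in groups, an inlier may share its group with outliers, and that group is then not exchangeable with the reference groups. Kim and Cho showed that their split conformal statistics are nevertheless compound e-values under a stability condition on the scores. Their proof passes through an unobservable procedure with its own false discovery proportion estimate, stopping time and e-values. We prove the same theorem, under the same assumptions, without these three objects. We run the actual procedure once for each choice of test group and observe that the denominator of any one run bounds the number of inliers flagged in all runs together. Linearity of expectation finishes the proof. The same count validates a smaller denominator.

**Keywords:** compound e-values, conformal inference, coupling, hierarchical data.

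## 1 Introduction

Novelty detection asks which observations in a test set are incompatible with a clean reference set. Conformal methods answer this question with finite-sample control of the false discovery rate (FDR), using either p-values (Bates et al., 2023) or e-values (Lee et al., 2026). Their guarantees rest on a symmetry between null test observations and reference observations. For grouped data, Lee & Ren (2025) built conformal e-values from the weaker symmetry of hierarchical exchangeability.

Battery inspection shows why even this symmetry can fail. A healthy cell may sit beside a defective one, and its score is measured from a module center that depends on both. Motivated by this application, Kim & Cho (n.d.) proposed group-level and unit-level detection procedures. Group-level validity follows directly from exchangeability. Their main result, Theorem 2.2, concerns the unit level, where the procedure uses two thresholds $T^-\le T^+$.

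The only earlier proof of that theorem known to us is the original one. It defines an oracle estimate of the false discovery proportion (FDP) and an oracle stopping time $T^*$. It shows that $T^*$ is permutation invariant and lies between $T^-$ and $T^+$. It then bounds the observable statistics by oracle e-values, which are valid by exchangeability. Auxiliary invariant thresholds of this kind also appear in Angelopoulos et al. (2024) and Lee et al. (2026).

This paper makes two contributions. First, we replace the oracle analysis by a count. We arrange $L$ identically distributed runs of the actual procedure, where $L-1$ is the number of calibration groups. If run $k$ flags $V_k$ inliers and has denominator $D_k$, then

$$V_1+\dots+V_L\le \min_l D_l .$$

The ratios $V_k/D_k$ therefore sum to at most one, so each has mean at most $1/L$. This is the required bound. Second, the count shows that the additive constant can be removed from the denominator of the e-values.

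Letting each observation take a turn as the test point is a classical conformal device; see Vovk (2025), Koning (2023), and Bai & Ramdas (2026, Lemma 3.1). Pairwise comparison of held-out observations is central to the jackknife+ (Barber et al., 2021). Independent copies of a coupled pair are used for another purpose by Barber et al. (2023, proof of Lemma 1). Our addition is to give every clean group a contaminated partner, so that the roles can be rotated although the observed groups are not exchangeable.

Section 2 describes the procedures and states the results. Section 3 compares the two proofs. Appendix A contains the proofs, and Appendix B contains two remarks on the assumptions.

## 2 Conformal e-values for hierarchical data

We write $[n]=\{1,\dots,n\}$ and $a\vee b=\max\{a,b\}$. The indicator function is $I(\cdot)$, and $\inf\emptyset=+\infty$. The model and the statistics (1)–(3) are those of Kim and Cho, in condensed notation.

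### 2.1 Problem setup

The data are independent groups $Z_k=(X_{k,1},\dots,X_{k,K})\in\mathcal X^K$ for $k\in[n+m]$. The first $n$ are reference groups and the last $m$ are test groups.

Each group has a latent distribution $P_{0,k}\sim\Pi_0$, and each test group also has a latent distribution $P_{1,k}\sim\Pi_1$. Given these, the units are independent, and reference units follow $P_{0,k}$. A fixed, unknown set $\mathcal H_0\subseteq[m]\times[K]$ indexes the test inliers. That is, $X_{n+i,j}$ follows $P_{0,n+i}$ if $(i,j)\in\mathcal H_0$, and follows $P_{1,n+i}$ otherwise.

A fitted center $C:\mathcal X^K\to\mathcal X$ and a fitted function $s:\mathcal X^2\to[0,\infty)$ give scores $S_{k,j}=s(X_{k,j},C(Z_k))$ and score vectors $S_k=(S_{k,j})_{j\in[K]}$. For a group $z=(x_1,\dots,x_K)$, define

$$N(z;t)=\sum_{j=1}^K I\big(s(x_j,C(z))\ge t\big),\qquad N_i^0(z;t)=\sum_{j:(i,j)\in\mathcal H_0} I\big(s(x_j,C(z))\ge t\big).$$

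Both counts are nonincreasing in $t$ and vanish at $t=+\infty$, and $N_i^0\le N$.

Let $\mathcal I\subseteq[n]$ index the calibration groups, and put

$$L=|\mathcal I|+1,\qquad A(t)=\sum_{k\in\mathcal I}N(Z_k;t),\qquad B_i(t)=N(Z_{n+i};t).$$

The FDP estimates used for test group $i$ differ only in their numerator $f$:

$$\mathrm{FDP}_i[f](t)=\frac{m-1}{L}\,\frac{f(t)}{1\vee\sum_{k\in[m]\setminus\{i\}}B_k(t)} .$$

They are compared with a fixed tuning parameter $\tilde\alpha$.

### 2.2 Compound e-values and FDR control

Nonnegative statistics $e_1,\dots,e_M$ are *compound e-values* if their expectations, summed over the true nulls, total at most $M$. Write them in decreasing order as $e_{(1)}\ge\dots\ge e_{(M)}$. The eBH procedure rejects the hypotheses with the $k^*$ largest values, where $k^*$ is the largest $k$ with $e_{(k)}\ge M/(\alpha k)$, or zero if there is none.

Applied to compound e-values, eBH has FDR at most $\alpha$ under any dependence (Wang & Ramdas, 2022; Ignatiadis et al., 2024). This fact turns the bounds below into FDR guarantees. It is not used to prove them.

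### 2.3 Group-level novelty detection

To test whether group $i$ consists only of inliers, Kim and Cho use

$$e_i=\frac{L\,B_i(T_i)}{1\vee\{A(T_i)+B_i(T_i)\}},\qquad T_i=\inf\{t\in\mathbb R:\mathrm{FDP}_i[A+B_i](t)\le\tilde\alpha\}. \tag{1}$$

We include their result for this statistic because it is the easiest case of the count.

**Theorem 2.1** (Kim and Cho). *If the vectors $S_k$, $k\in\mathcal I\cup\{n+i\}$, are exchangeable given the scores of the other test groups, then $\mathbb E[e_i]\le1$.*

The original statement leaves the conditioning implicit. Appendix B.1 shows that it is needed.

For a null group, the hypothesis holds in all three regimes of Kim and Cho. The split regime fits $(C,s)$ on the reference groups outside $\mathcal I$. The full regime fits it symmetrically on all groups, and the group-wise regime fits it symmetrically on the reference groups and $Z_{n+i}$. In each case, permuting the groups indexed by $\mathcal I\cup\{n+i\}$ preserves both the law of the data and the fit. It therefore permutes their score vectors and fixes the others. Thus Theorem 2.1 also covers their Corollary 2.1.

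### 2.4 Unit-level novelty detection

We now work in the split regime and call the reference groups outside $\mathcal I$ the training set. Let $\epsilon,T_{\min}>0$ be constants or functions of the training set. Define

$$T_i[f]=\inf\{t\ge T_{\min}:\mathrm{FDP}_i[f](t)\le\tilde\alpha\},\qquad T_i^-=T_i[A],\qquad T_i^+=T_i[A+B_i+\epsilon]. \tag{2}$$

The map $T_i[\cdot]$ depends only on the training set and the other test groups. It is monotone, because increasing $f$ on $[T_{\min},\infty)$ shrinks the set in (2). The unit-level statistics are

$$e_{i,j}=\frac{KL\,I(S_{n+i,j}\ge T_i^+)}{A(T_i^-)+B_i(T_i^-)+\epsilon}. \tag{3}$$

We call a unit *flagged* if its statistic is positive.

The *null version* $Z_{n+i}^*$ is obtained from $Z_{n+i}$ by replacing each outlier with a fresh draw from $P_{0,n+i}$. It has the law of a reference group, and the pair $(Z_{n+i},Z_{n+i}^*)$ is independent of the other groups. Condition (4) below is condition (8) of Kim and Cho.

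**Theorem 2.2** (Kim and Cho). *Suppose that for each $i\in[m]$, almost surely,*

$$N_i^0(Z_{n+i};t)\ \le\ N(Z_{n+i}^*;t)\ \le\ N(Z_{n+i};t)+\epsilon\qquad\text{for all }t\ge T_{\min}. \tag{4}$$

*Then the statistics (3) are compound e-values:*

$$\sum_{(i,j)\in\mathcal H_0}\mathbb E[e_{i,j}]\le mK .$$

The proof, in Appendix A.2, uses each half of (4) once. The right half puts the lower threshold of every run at or below the upper threshold of every run. The left half then bounds the flagged inliers of each group by that group's contribution to any other run's denominator. This count does not need the whole denominator, which gives the following improvement.

**Corollary 2.1.** *Under (4), the statistics*

$$\tilde e_{i,j}=\frac{KL\,I(S_{n+i,j}\ge T_i^+)}{1\vee\{A(T_i^-)+B_i(T_i^+)\}} \tag{5}$$

*are compound e-values. Moreover, $\tilde e_{i,j}\ge e_{i,j}$, with strict inequality for every flagged unit.*

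Hence eBH applied to (5) controls the FDR and makes every rejection that it makes when applied to (3).

## 3 Discussion

The original proof of Theorem 2.2 is already short, and the simplification lies in what must be constructed and verified. The oracle FDP estimate, the oracle stopping time and the oracle e-values are no longer needed. Neither are the invariance check, the comparison of observable with oracle ratios, or the conditional exchangeability argument at a random threshold. In their place we draw independent copies of the pair that already appears in the hypothesis. After that, the proof only compares counts and takes one expectation. For Theorem 2.1 we claim no simplification, since the proof given here is the original symmetry argument written out.

The count also explains the role of $\epsilon$. It enters the upper threshold in order to make different runs comparable, and it plays no part in the denominator.

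Some limitations remain. Condition (4) must still be checked for a given score function, and we have not measured the power gained from (5). The count also requires all runs to share one score function. It therefore does not settle unit-level validity in the full and group-wise regimes, which Kim and Cho leave open.

## References

- Angelopoulos, A. N., Bates, S., Fisch, A., Lei, L., & Schuster, T. (2024). Conformal risk control. In *International Conference on Learning Representations*.
- Bai, T. & Ramdas, A. (2026). A uniform improvement to conformal risk control via a generalization of e-closure. *arXiv:2610.35821*.
- Barber, R. F., Candès, E. J., Ramdas, A., & Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *The Annals of Statistics*, 49(1), 486–507.
- Barber, R. F., Candès, E. J., Ramdas, A., & Tibshirani, R. J. (2023). Conformal prediction beyond exchangeability. *The Annals of Statistics*, 51(2), 816–845.
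- Bates, S., Candès, E., Lei, L., Romano, Y., & Sesia, M. (2023). Testing for outliers with conformal p-values. *The Annals of Statistics*, 51(1), 149–178.
- Ignatiadis, N., Wang, R., & Ramdas, A. (2024). Asymptotic and compound e-values: multiple testing and empirical Bayes. *arXiv:2409.19812*.
- Kim, S. & Cho, S. (n.d.). Unsupervised conformal novelty detection for hierarchical data. Manuscript, Inha University.
- Koning, N. W. (2023). Measuring evidence against exchangeability and group invariance with e-values. *arXiv:2310.01153*.
- Lee, J., Popov, I., & Ren, Z. (2026). Full conformal novelty detection. *arXiv:2501.02703*.
- Lee, Y. & Ren, Z. (2025). Selection from hierarchical data with conformal e-values. *arXiv:2501.02514*.
- Vovk, V. (2025). Conformal e-prediction. *Pattern Recognition*, 166, 111674.
- Wang, R. & Ramdas, A. (2022). False discovery rate control with e-values. *Journal of the Royal Statistical Society Series B*, 84(3), 822–852.

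## A Proofs

### A.1 Proof of Theorem 2.1

*Proof.* For each $k\in\mathcal I\cup\{n+i\}$, recompute (1) with $S_k$ and $S_{n+i}$ exchanged. By hypothesis, each of these $L$ statistics has the law of $e_i$. The exchange leaves $A+B_i$ unchanged, so they share one threshold and one denominator. Their sum is therefore at most $L$, and $\mathbb E[e_i]\le1$. $\square$

### A.2 Proof of Theorem 2.2

*Proof.* Fix $i\in[m]$. Keep the training set and the other test groups. Independently of them, draw i.i.d. copies $(Y_k,Y_k^*)$, $k\in[L]$, of $(Z_{n+i},Z_{n+i}^*)$. Each copy satisfies (4) almost surely.

Let *run $k$* be the procedure with $Y_k$ as test group $i$ and $(Y_h^*)_{h\ne k}$ as the calibration groups. The input of each run has the law of the actual data, and all runs share the monotone map $T_i[\cdot]$. In run $k$, let $\tau_k^\pm$ be the thresholds, $D_k$ the denominator in (3), and $V_k=N_i^0(Y_k;\tau_k^+)$ the number of flagged inliers.

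For all $k,l\in[L]$ and $t\ge T_{\min}$, the right half of (4) gives

$$\sum_{h\ne l}N(Y_h^*;t)\ \le\ \sum_{h\ne k}N(Y_h^*;t)+N(Y_k;t)+\epsilon, \tag{6}$$

so $\tau_l^-\le\tau_k^+$. The left half then gives $V_k\le N(Y_k^*;\tau_k^+)\le N(Y_k^*;\tau_l^-)$. Hence, for every $l$,

$$\sum_{k=1}^L V_k\ \le\ \sum_{k\ne l}N(Y_k^*;\tau_l^-)+N(Y_l;\tau_l^+)\ \le\ D_l. \tag{7}$$

Since the runs are identically distributed,

$$\sum_{j:(i,j)\in\mathcal H_0}\mathbb E[e_{i,j}]=K\,\mathbb E\left[\sum_{k=1}^L\frac{V_k}{D_k}\right]\le K\,\mathbb E\left[\frac{\sum_k V_k}{\min_l D_l}\right]\le K .$$

Summing over $i$ proves the theorem. $\square$

### A.3 Proof of Corollary 2.1

*Proof.* The first inequality in (7) shows that $\sum_kV_k$ is at most the denominator of (5) in every run. The last display of Appendix A.2 therefore applies with these denominators.

If unit $(i,j)$ is not flagged, both statistics vanish. If it is flagged, then $1\le B_i(T_i^+)\le B_i(T_i^-)$, so the denominator of (5) is smaller than that of (3) by at least $\epsilon$. $\square$

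*Remark.* The validity of (5) uses (6) only for $k\ne l$. In that case, (6) remains true after $\min_{h\ne k}N(Y_h^*;t)$ is subtracted from its right side. So (5) remains valid if $\min_{h\in\mathcal I}N(Z_h;t)$ is subtracted from the numerator defining $T_i^+$. With one calibration group, the thresholds become $T_i[A]$ and $T_i[B_i+\epsilon]$, which can occur in either order. The count thus applies even when no $T^*$ satisfies $T_i^-\le T^*\le T_i^+$.

## B Remarks on the exchangeability assumptions

Neither remark is needed for the proofs in Appendix A.

### B.1 The conditioning in Theorem 2.1

For arbitrary score arrays, marginal exchangeability is not enough. Take $K=1$, $L=2$, $m=3$ and $\tilde\alpha=1/2$. List the calibration score, the score of test group $i$, and the two other test scores, in that order. Let this vector equal $(2,1,3,3)$ or $(1,2,0,0)$, each with probability $1/2$. Its first two entries are exchangeable. The first outcome gives $T_i=1$ and $e_i=1$, and the second gives $T_i=2$ and $e_i=2$. Hence $\mathbb E[e_i]=3/2$.

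### B.2 Theorem 2.2 without independence

Independence of the groups is part of the model, but the count also works under conditional exchangeability alone. Let $W=(W_1,\dots,W_L)$ list the calibration score vectors followed by the score vector of $Z_{n+i}^*$. Let $O$ collect $\epsilon$, $T_{\min}$ and the other test scores. Assume (4), and assume that $W$ is exchangeable given $O$.

Let $\kappa(\cdot\mid W,O)$ be a regular conditional law of $S_{n+i}$, and let $W^{(k)}$ be $W$ with entries $k$ and $L$ exchanged. Draw $Y_k\sim\kappa(\cdot\mid W^{(k)},O)$ and put $Y_k^*=W_k$. Then $(Y_k,W^{(k)},O)$ has the law of $(S_{n+i},W,O)$. Reading the counts directly from score vectors, each pair $(Y_k,Y_k^*)$ satisfies (4) and each run has the correct law. The proof in Appendix A.2 applies unchanged from (6) onward.
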